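# The Exact Approximability of Learning Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to learn the weights inside a kernel $(\sum_{j=1}^r\theta_j\kappa_j)^D$, subject to $\|\theta\|_\nu\le1$, jointly with a predictor. This non-linear form of multiple kernel learning does well in experiments, but its objective is not convex. We show that for $\nu\ge D$ a change of variables makes it convex, for all data and all convex losses. For $\nu<D$ the same convex program has approximation ratio $r^{D/\nu-1}$. Our main result is that this exponent is optimal: for support vector machines, no efficient algorithm achieves ratio $r^{D/\nu-1-\epsilon}$ unless NP has quasi-polynomial time algorithms. We also determine the best exponent for every symmetric convex constraint on the weights, show that ridge regression has the same threshold $\nu=D$, and rule out every polynomial ratio for products of Gaussian kernels.

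## 1 Introduction

There are two established ways to learn a polynomial kernel of degree $D$ from $r$ base kernels. Cortes et al. (2009) learn one weight per base kernel and raise the weighted sum to the power $D$. Their method was among the most accurate in the comparison of multiple kernel learning (MKL) algorithms by Gönen and Alpaydın (2011), but it applies gradient descent to an objective that is non-convex in general. Afkanpour et al. (2013) give each of the $r^D$ product kernels its own weight. This restores convexity, and they handle the number of variables by sampling. We ask whether such an enlargement is needed: how well can the problem with $r$ weights be solved?

The answer depends on the degree and on the norm $\|\theta\|_\nu$ that constrains the weights. Put
$$\rho=\max\{0,\;D/\nu-1\}.$$
*For support vector machines, the best approximation ratio that an efficient algorithm can guarantee is $r^{\rho}$, up to a factor $r^{o(1)}$.* At one end, the quadratic problem of Cortes et al. with a Euclidean constraint has no bad local minima. At the other end, uniform weights already have ratio $r^{D/\nu}$. So when $D>\nu$, efficient kernel learning improves on their worst-case guarantee by one factor of $r$ and no more.

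The upper bound comes from the substitution $v_j=\theta_j^D$. The lower bound is the main work. It rests on a result about linear programs: it is hard to tell a polyhedron that contains a very sparse point from one in which every point is spread over almost all coordinates. The proof of this result does not use the PCP theorem.

The condition $\nu\ge D$ is known from the maximization of a single polynomial with nonnegative coefficients (Baratchart et al., 1998; Friedland et al., 2013). Gautier et al. (2016) use related conditions to train certain nonnegative neural networks. Cortes et al. give a condition for convexity in the original coordinates. To our knowledge, neither unconditional convexity nor a hardness result was known for their problem. The work of Kloft et al. (2011), Salzo et al. (2018) and Celentano et al. (2021) concerns free weights, where convexity is not in question.

The closest lower bounds concern sparse solutions of linear systems. Minimizing an $\ell_p$ quasi-norm with $p<1$ is NP-hard (Ge et al., 2011). Minimizing the number of variables used is hard within $2^{\log^{1-\epsilon}N}$ on instances of size $N$ (Arora et al., 1997; Amaldi and Kann, 1998). These results do not determine an exponent. Our gap is measured in the number of kernels, and it matches an algorithm. The use of dispersers to create large gaps goes back to Umans (1999), and Marx (2013) uses hashing for a similar purpose in monotone circuits.

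Section 2 defines the problem and Section 3 gives the algorithm. Section 4 proves that the algorithm is optimal. Section 5 treats other losses, kernels and constraints.

## 2 Preliminaries

Fix a rational $\nu>0$ and a polynomial $\Phi(z)=\sum_{i=0}^D\phi_iz^i$ of degree $D\ge1$ with nonnegative rational coefficients. The usual choices are $z^D$ and $(1+z)^D$. An instance consists of the Gram matrices $K_1,\dots,K_r$ of the base kernels on inputs $x_1,\dots,x_n$, together with convex losses $\ell_t:\mathbb R\to[0,\infty)$.

For $\theta\ge0$, let $\mathcal H_\theta$ be the reproducing kernel Hilbert space of $\kappa_\theta=\Phi(\sum_j\theta_j\kappa_j)$. We want to minimize
$$J(\theta)=\min_{f\in\mathcal H_\theta}\ \frac1n\sum_{t=1}^n\ell_t(f(x_t))+\frac12\|f\|_{\mathcal H_\theta}^2$$
over $\Delta_\nu=\{\theta\ge0:\sum_j\theta_j^\nu\le1\}$. Write $J^*_\nu$ for the minimum.

The *hinge loss* is $\ell_t(z)=C\max(0,1-y_tz)$ and the *squared loss* is $\ell_t(z)=C(z-y_t)^2$, where $C>0$ is part of the input. For both, $J(\theta)$ is the value of a convex quadratic program and can be computed in polynomial time.

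An algorithm has *ratio* $R$ if it returns $\theta\in\Delta_\nu$ with $J(\theta)\le RJ_\nu^*$. A task is *quasi-NP-hard* if solving it in quasi-polynomial time would give quasi-polynomial time algorithms for all of NP.

Let $\odot$ denote the entrywise product. The Gram matrix of $\kappa_\theta$ is
$$K_\theta=\sum_{|a|\le D}\theta^aK^{(a)},\qquad K^{(a)}=\phi_{|a|}\binom{|a|}{a}K_1^{\odot a_1}\odot\dots\odot K_r^{\odot a_r},$$
and each $K^{(a)}$ is positive semidefinite by Schur's product theorem. Standard duality (see, e.g., Afkanpour et al., 2013) gives
$$J(\theta)=\max_{\alpha\in\mathbb R^n}\Big\{-\frac1n\sum_t\ell_t^*(-n\alpha_t)-\frac12\alpha^\top K_\theta\alpha\Big\}.\tag{1}$$
A maximizer $\alpha$ yields the optimal predictor $f=\sum_t\alpha_t\kappa_\theta(x_t,\cdot)$. Since the losses are nonnegative, $\frac12\alpha^\top K_\theta\alpha\le J(\theta)$.

If $\theta'\ge\lambda\theta$ with $0<\lambda\le1$, then $K_{\theta'}\succeq\lambda^DK_\theta$. Any predictions made in $\mathcal H_\theta$ can then be made in $\mathcal H_{\theta'}$ with at most $\lambda^{-D}$ times the squared norm. Hence
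$$J(\theta')\le\lambda^{-D}J(\theta).\tag{2}$$
In particular, the uniform weights $\theta_j=r^{-1/\nu}$ have ratio $r^{D/\nu}$.

## 3 The convex approach

### 3.1 A change of variables

Powers of vectors are taken coordinatewise.

**Proposition 3.1.** *If $\mu\ge D$, then $v\mapsto J(v^{1/\mu})$ is convex on $[0,\infty)^r$. In particular, for $\nu\ge D$ every local minimum of $J$ on $\Delta_\nu$ is global.*

*Proof.* The exponents of the monomial $v^{a/\mu}$ are nonnegative and sum to at most one, so the monomial is concave. Its coefficient in (1) is $-\frac12\alpha^\top K^{(a)}\alpha\le0$. Thus (1) is a maximum of convex functions of $v$. For $\mu=\nu$, the substitution is a homeomorphism between $\Delta_\nu$ and the convex set $\Delta_1$. ∎

**Off-center balls.** Cortes et al. (2009) take $D=2$ and use the constraint $\|\theta-\theta_0\|_2\le\Lambda$ with $\theta_0\ge0$. In the variables $v=\theta^2$ this reads
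$$\sum_j\big(v_j-2\theta_{0j}\sqrt{v_j}+\theta_{0j}^2\big)\le\Lambda^2,$$
which is a convex constraint. So their problem is convex in $v$ for every center, radius and data set.

**Full metrics.** Consider the kernel $\Phi(x^\top Mx')$ with $M\succeq0$ and $\operatorname{tr}M^\nu\le1$, where $\nu\ge D$. Its Gram matrix has the form $\sum_i\phi_iX_i^\top M^{\otimes i}X_i$. By Ando's (1979) extension of Lieb's theorem, $N\mapsto(N^{1/\nu})^{\otimes i}$ is concave in the semidefinite order for $i\le\nu$. The same proof then shows that the problem is convex in $N=M^\nu$.

### 3.2 A multiplicative algorithm

For the hinge and squared losses, the convex program can be solved by the ellipsoid method. Algorithm 1 is a simpler method that works for every convex loss. The gradient is unbounded near the boundary of the simplex, so we use the Soft-Bayes update of Orseau et al. (2017), which needs no bound on it.

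> **Algorithm 1.** Input: an instance and $\epsilon\in(0,1]$.
>
> 1. Set $\mu=\max\{\nu,D\}$, $\eta=\epsilon/(8r)$ and $v=(1/r,\dots,1/r)$.
> 2. Repeat $\lfloor40r\ln r/\epsilon^2\rfloor+1$ times:
>    - Set $\theta=v^{1/\mu}$ and solve (1) for $\alpha$ and $J(\theta)$. Leave the loop if $J(\theta)=0$.
>    - With $\Phi'$ applied entrywise, set $p_j=\dfrac{\theta_j}{2\mu J(\theta)}\,\alpha^\top\big(\Phi'(\sum_i\theta_iK_i)\odot K_j\big)\alpha$.
>    - Set $g_j=p_j/v_j+1-\sum_ip_i$ and $v_j\leftarrow v_j(1+\eta g_j)/(1+\eta)$.
> 3. Return $r^{1/\mu-1/\nu}\theta$ for the iterate $\theta$ with the smallest $J(\theta)$.

**Theorem 3.2.** *Algorithm 1 has ratio $(1+\epsilon)r^\rho$.*

The proof is in Appendix A. Each iteration trains one single-kernel machine and uses $O(rn^2)$ further operations. The number of iterations does not depend on the data, the loss or the scale of the kernels.

## 4 Optimality of the approach

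**Theorem 4.1.** *Let $D>\nu$ and $\epsilon>0$. For the hinge loss, it is quasi-NP-hard to achieve ratio $r^{D/\nu-1-\epsilon}$, or to estimate $J^*_\nu$ within this factor.*

We first prove a statement that involves no kernels.

**Theorem 4.2 (sparse or flat).** *Given a 3CNF formula with $m=2^L$ clauses, $L\ge7$, one can construct in time $2^{O(L^5)}$ a system of linear inequalities $P(w,z)\ge b$ with coefficients in $\{0,\pm1\}$, where $w\in\mathbb R^{r_0}$ and $\log_2r_0=L^4+3L^3$. There are numbers*
$$s=r_0^{o(1)},\qquad k=r_0^{1-o(1)},\qquad\tau=r_0^{-1-o(1)},$$
*depending only on $L$, with the following properties.*

1. *If the formula is satisfiable, there is a $0/1$ solution in which $w$ has at most $s$ ones.*
2. *If it is not, then in every solution at least $k$ coordinates of $w$ exceed $\tau$.*

### 4.1 Construction of the linear system

Set
$$B=2m^2,\qquad h=2^{L^2},\qquad c=L^2,\qquad q=hm^3,$$
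so that $Bhc\le q$. Set further
$$r_0=q^c,\qquad k=h^c,\qquad s=mq,\qquad\delta=\tfrac12(4q)^{-L},\qquad\tau=\delta/r_0.$$
The quantities $s$, $r_0/k$ and $1/\delta$ are all $2^{O(L^3)}=r_0^{o(1)}$, as required. Let $\mathbb F$ be the field with $q$ elements, and let $V$ be the space of polynomials over $\mathbb F$ of degree less than $B$.

**A zero-sum problem.** Introduce a coordinate for each pair of clauses and each variable that they share. There are at most $B$ such coordinates. Represent a satisfying assignment of clause $i$ by a $0/1$ vector: in each coordinate that involves clause $i$ it holds the value of the shared variable, and elsewhere it is zero. Read as coefficient vectors, these vectors form a set $A_i\subset V$ with $|A_i|\le7$. Since $\mathbb F$ has characteristic two, the formula is satisfiable exactly when $0\in A_1+\dots+A_m$.

Arrange the clauses as the leaves of a complete binary tree of height $L$. A choice of elements $a_i\in A_i$ assigns to each node $u$ the sum $\sigma_u$ of the elements below it.

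**Tests.** Fix an irreducible polynomial $E$ of degree $B$ over $\mathbb F$. It can be found deterministically in polynomial time (Shoup, 1990). For $y\in\mathbb F$ and $0\le i<c$, the *test* $(y,i)$ is the map
$$\sigma\mapsto(\sigma^{h^i}\bmod E)(y)$$
from $V$ to $\mathbb F$. Every test is additive, because $h$ is a power of two. Let $\Gamma_y$ be the tuple of the $c$ tests at $y$, so that $\Gamma_y(\sigma)\in\mathbb F^c$. This is the expander of Guruswami et al. (2009), and part (a) of the next lemma is their argument.

**Lemma 4.3.**

*(a) If $T\subset\mathbb F^c$ and $|T|<k$, then fewer than $k$ elements $\sigma\in V$ satisfy $\Gamma_y(\sigma)\in T$ for all $y$.*

*(b) The elements of any subset of $V$ of size at most $k^2$ are distinguished from one another by some set of at most $4c$ tests.*

*Proof.* (a) Since $|T|<h^c$, some nonzero polynomial $Q$ in $c$ variables, of degree less than $h$ in each, vanishes on $T$. For $\sigma$ as in the statement, the univariate polynomial
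$$Q(\sigma,\ \sigma^h\bmod E,\ \dots,\ \sigma^{h^{c-1}}\bmod E)$$
has degree less than $Bhc\le q$ and vanishes on $\mathbb F$. It is therefore zero. So $\sigma$ is a root of $Q(Z,Z^h,\dots,Z^{h^{c-1}})$ in the field $\mathbb F[Y]/(E)$. This last polynomial is nonzero and has degree less than $h^c$.

(b) Two distinct elements of $V$ agree at a random point of $\mathbb F$ with probability less than $B/q\le1/h$. They agree at $4c$ independent points with probability less than $k^{-4}$. There are fewer than $k^4$ pairs, so some choice of points distinguishes all of them. ∎

**The inequalities.** A *query* is a pair consisting of a node and a test. An assignment of answers in $\mathbb F$ to a set $S$ of queries is *valid* if three conditions hold:

- the answers at each leaf $i$ agree with some element of $A_i$;
- all answers at the root are zero;
- whenever the same test is asked at a node and at both its children, the answer at the node is the sum of the other two.

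For each $S$ with $|S|\le15c(L+1)$, the variables $z$ describe a probability distribution on the valid assignments to $S$. As in the hierarchy of Sherali and Adams (1990), we require that for $S\subset S'$ the distribution on $S$ is the marginal of the one on $S'$. An event that involves at most $15c(L+1)$ queries thus has a well-defined probability.

The coordinates of $w$ are indexed by $\gamma\in\mathbb F^c$. For every internal node $u$, every $y\in\mathbb F$ and every $\gamma$, we require
$$w_\gamma\ \ge\ \mathbb P(\text{node }u\text{ answers }\gamma\text{ to }\Gamma_y).\tag{3}$$
There are $2^{O(L^2)}$ queries and possible answers, and the sets $S$ have size $O(L^3)$. The system therefore has size $2^{O(L^5)}$.

### 4.2 Correctness of the construction

Suppose the formula is satisfiable. Choose $a_i\in A_i$ with sum zero, and let each node $u$ answer deterministically according to $\sigma_u$. Let $w$ be the indicator of the values $\Gamma_y(\sigma_u)$ at internal nodes. There are at most $mq$ such values, which proves part 1.

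For part 2, suppose that in some solution the set $T=\{\gamma:w_\gamma>\tau\}$ has fewer than $k$ elements. We show that the formula is satisfiable. By (3), for every internal node $u$ and every $y$,
$$\mathbb P(\text{the answer of }u\text{ to }\Gamma_y\text{ is outside }T)\le r_0\tau=\delta.\tag{4}$$

Define a list $\mathcal L_u\subset V$ at each node. At leaf $i$ the list is $A_i$. At a node $u$ with children $u'$ and $u''$, put $\mathcal M_u=\mathcal L_{u'}+\mathcal L_{u''}$ and
$$\mathcal L_u=\{\sigma\in\mathcal M_u:\Gamma_y(\sigma)\in T\text{ for all }y\}.$$
By Lemma 4.3(a), $|\mathcal L_u|<k$ and $|\mathcal M_u|<k^2$. The list at the root is contained in $A_1+\dots+A_m$.

**Claim.** *Let $u$ have height $t$, and let $\mathcal S$ be a set of at most $5c(L+1-t)$ tests. The probability that the answers of $u$ to $\mathcal S$ fit no element of $\mathcal L_u$ is at most $e_t=(4q)^t\delta$.*

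We use induction on $t$. At a leaf the probability is zero by validity. Let $t\ge1$, and let $\mathcal S'$ be any set of at most $5c(L+2-t)$ tests. Ask these tests at $u$, $u'$ and $u''$, which takes at most $15c(L+1)$ queries. If the answers of both children fit elements of their lists, then the answers of $u$ fit the sum of these elements, by validity and additivity. Therefore
$$\mathbb P(\text{the answers of }u\text{ to }\mathcal S'\text{ fit no element of }\mathcal M_u)\le2e_{t-1}.\tag{5}$$

By Lemma 4.3(b), some set $G$ of at most $4c$ tests distinguishes the elements of $\mathcal M_u$. Let $\mathcal B_y$ be the event that the answers of $u$ to $G$ fit an element $\sigma\in\mathcal M_u$ with $\Gamma_y(\sigma)\notin T$. This event depends only on the answers to $G$, so we may compute its probability while asking $G\cup\Gamma_y$.

Suppose that $\mathcal B_y$ occurs and that the answers to $G\cup\Gamma_y$ fit an element of $\mathcal M_u$. By the choice of $G$, this element is $\sigma$, so the answer to $\Gamma_y$ is outside $T$. Now (4) and (5) give
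$$\mathbb P(\mathcal B_y)\le2e_{t-1}+\delta.$$

Finally, ask $\mathcal S\cup G$. If the answers fit some $\sigma\in\mathcal M_u$ and no $\mathcal B_y$ occurs, then $\sigma\in\mathcal L_u$. The probability in the claim is thus at most
$$2e_{t-1}+q(2e_{t-1}+\delta)\le4q\,e_{t-1}=e_t.$$
This proves the claim.

Apply the claim at the root, with at most $4c$ tests that distinguish the elements of $\mathcal L_{\rm root}\cup\{0\}$. The answers are always zero, and they fit an element of $\mathcal L_{\rm root}$ with probability at least $1-e_L=1/2$. Hence $0\in\mathcal L_{\rm root}$ and the formula is satisfiable. This proves Theorem 4.2. ∎

### 4.3 Application to kernel learning

A polynomial kernel contains many cross terms. The next lemma constructs data on which they are of no use. Put $c_D=1/(2\,D!\,\phi_D)$, and use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

**Lemma 4.4.** *Given $A\in\mathbb Q^{M\times N}$, a map $\pi:[N]\to[r]$ and convex losses $\bar\ell_1,\dots,\bar\ell_M$, one can construct in polynomial time an instance such that, for all $\theta\ge0$,*
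$$J(\theta)=\min_{u\in\mathbb R^N}\ \frac1M\sum_{t=1}^M\bar\ell_t((Au)_t)+c_D\sum_{e=1}^N\frac{u_e^2}{\theta_{\pi(e)}^D}.\tag{6}$$
*Each loss of the instance has the form $z\mapsto\bar\ell_t(\pm z)$.*

*Proof.* The inputs have coordinates $x_{e,l}$ for $e\in[N]$ and $l\in[D]$. Let $\kappa_j$ be the linear kernel on the coordinates with $\pi(e)=j$. Then $\mathcal H_\theta$ consists of polynomials of degree at most $D$, and distinct monomials are orthogonal. The monomial $m_e=\prod_lx_{e,l}$ has $\frac12\|m_e\|^2=c_D\theta_{\pi(e)}^{-D}$.

Draw signs $y$ and $\xi_{e,l}$, for $l<D$, from a $D^2$-wise independent uniform sample space of polynomial size (Alon et al., 1986). Put $\xi_{e,D}=y\prod_{l<D}\xi_{e,l}$. For each row $t$ and each point of the sample space, create the input
$$x_{e,1}=A_{te}\,\xi_{e,1},\qquad x_{e,l}=\xi_{e,l}\quad(l>1),$$
with loss $\bar\ell_t(yf(x))$. For $f=\sum_eu_em_e$ we have $yf(x)=(Au)_t$. This proves that $J(\theta)$ is at most the right side of (6).

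For the reverse inequality, fix $t$ and a monomial $x^a$ of degree at most $D$. Then $yx^a$ is a constant multiple of
$$y^{1+\sum_ea_{e,D}}\prod_e\prod_{l<D}\xi_{e,l}^{\,a_{e,l}+a_{e,D}},$$
which involves at most $D^2$ of the drawn signs. Its mean vanishes unless the exponents within each block $e$ have equal parity and an odd number of blocks have odd exponents. A block with odd exponents already uses degree $D$, so this forces $x^a=m_e$ for some $e$.

Consequently, for any $f\in\mathcal H_\theta$, the mean of $yf(x)$ over the inputs of row $t$ is $(Au)_t$, where $u_e$ is the coefficient of $m_e$ in $f$. Jensen's inequality and the orthogonality of monomials finish the proof. ∎

*Proof of Theorem 4.1.* Repeat clauses so that their number is $2^L$ with $L\ge7$, and take the system of Theorem 4.2.

We first make room for a margin. Part 2 of that theorem says that for each $T$ with $|T|<k$, the system
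$$P(w,z)\ge b,\qquad w_\gamma\le\tau\quad(\gamma\notin T)$$
is infeasible. Each of these systems has a Farkas certificate of polynomial bit length. So there is a computable $\eta>0$ of polynomial bit length, independent of $T$, such that part 2 still holds with $b-\eta\mathbf 1$ in place of $b$.

Add a variable $z_0$, and let the rows of $A$ be the linear forms
$$z_0\qquad\text{and}\qquad z_0+\eta^{-1}\big(P(w,z)-bz_0\big)_t\quad\text{for all }t.$$
We express these forms in the variables $u=(w,z/N,z_0/N)$, where $N$ is the total number of variables. Give each coordinate of $w$ its own kernel, and assign all other columns to one further kernel. Thus $r=r_0+1$. Apply Lemma 4.4 with $\bar\ell_t(\cdot)=C\max(0,1-\cdot)$, where $C\ge2Mc_Dk^{1+D/\nu}$. The result is an instance with the hinge loss.

Suppose the formula is satisfiable. Take the $0/1$ solution with $z_0=1$. Every row is then at least $1$, so the loss is zero. Put weight $(s+1)^{-1/\nu}$ on each of the at most $s+1$ kernels in use. The columns outside $w$ contribute at most $1$ to $\sum_eu_e^2$. Hence
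$$J^*_\nu\le c_D(s+1)^{1+D/\nu}=r^{o(1)}.$$

Suppose the formula is not satisfiable, and take any $\theta\in\Delta_\nu$ and any $u$. If some row is below $1/2$, the loss is at least $C/(2M)\ge c_Dk^{1+D/\nu}$. Otherwise $z_0\ge1/2$ and $P(w/z_0,z/z_0)\ge b-\eta\mathbf 1$. Then $w_\gamma>\tau/2$ on a set $T$ of size $k$. Since $\sum_{\gamma\in T}\theta_\gamma^\nu\le1$, Jensen's inequality gives $\sum_{\gamma\in T}\theta_\gamma^{-D}\ge k^{1+D/\nu}$. In both cases,
$$J^*_\nu\ge\tfrac14c_D\tau^2k^{1+D/\nu}=r^{D/\nu-1-o(1)}.$$

For large $L$, an approximation within $r^{D/\nu-1-\epsilon}$ therefore decides satisfiability. The reduction takes quasi-polynomial time. ∎

The same instances show that selecting kernels is hard, even when they are combined linearly.

**Corollary 4.5.** *For every $\epsilon\in(0,1/2)$, it is quasi-NP-hard to distinguish samples that are separable with the sum of some $r^\epsilon$ base kernels from samples that are not separable with the sum of any $r^{1-\epsilon}$ base kernels.*

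*Proof.* Use the construction above with $\Phi(z)=z$. If the formula is satisfiable, $s+1$ kernels suffice. If it is not, scale any separating predictor to have margin one. Then $Au\ge\mathbf 1$, which forces at least $k$ coordinates of $w$ to be nonzero. ∎

## 5 Examples: other losses, kernels and constraints

The proofs for this section are in Appendix A.

**Ridge regression.** Cortes et al. (2009) work with the squared loss, as do the experiments of Afkanpour et al. (2013). The threshold is the same for this loss, and here the assumption $\mathrm P\ne\mathrm{NP}$ suffices.

**Theorem 5.1.** *If $D>\nu$, then for the squared loss it is NP-hard to achieve any constant ratio.*

**Gaussian kernels.** Split the input into $r$ groups of coordinates and learn one bandwidth per group, in the manner of Varma and Babu (2009):
$$\kappa_\theta(x,x')=\exp\Big(-\frac12\sum_j\theta_j\|x^{(j)}-x'^{(j)}\|^2\Big).$$
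On small inputs, this kernel can imitate a polynomial kernel of any degree.

**Theorem 5.2.** *For this kernel, the hinge loss and any fixed $\nu,a>0$, it is quasi-NP-hard to achieve ratio $r^a$ over $\Delta_\nu$.*

**Symmetric constraints.** Return to $\Phi$ of degree $D$, and replace $\Delta_\nu$ by a compact convex set $\Theta_r\subset[0,\infty)^r$ that is closed under permuting and decreasing coordinates. Let $\psi(i)$ be the largest common weight that $\Theta_r$ allows on $i$ kernels. Assume that $\psi(i)$ is a positive rational, computable in time polynomial in $r$. Define
$$R_r=\max_{1\le i\le i'\le r}\frac{i\,\psi(i)^D}{i'\,\psi(i')^D}.$$
For $\psi(i)=i^{-1/\nu}$ this expression equals $r^{\max\{0,D/\nu-1\}}$.

**Theorem 5.3.** *For the hinge loss, ratio $O(R_r\log^{D+1}(2r))$ over $\Theta_r$ is achievable in polynomial time. If $R_r=r^{\beta+o(1)}$ with $\beta>0$, then ratio $r^{\beta-\epsilon}$ is quasi-NP-hard for every $\epsilon>0$.*

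## 6 Conclusion

Learning the weights inside a polynomial kernel is a convex problem when $\nu\ge D$. Below this threshold, rescaling the solution of the convex problem is essentially the best that an efficient algorithm can do for support vector machines. This gives a reason for the approach of Afkanpour et al. (2013). With a Euclidean constraint and $D\ge3$, their family of $r^D$ free weights leads to a convex problem, while its subfamily of product weights is hard to optimize within $r^{D/2-1-\epsilon}$.

Our lower bounds concern the training objective in the worst case, and they use base kernels of high rank. For the squared loss we have found the threshold but not the best ratio below it. That ratio remains open, as does the question of whether Theorem 4.1 holds assuming only $\mathrm P\ne\mathrm{NP}$.

## A Proofs

### Proof of Theorem 3.2

If the loop is left early, the output has objective zero by (2). Assume that it is not. Since $J$ is nonincreasing in each weight, $J(v^{1/\mu})$ attains the value $J^*_\mu$ at some probability vector $v^*$.

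Expanding $\Phi'$ gives
$$p_j=\frac1{2J(\theta)}\sum_a\frac{a_j}{\mu}\,\theta^a\,\alpha^\top K^{(a)}\alpha.$$
Hence $p_j\ge0$ and $\sum_jp_j\le\alpha^\top K_\theta\alpha/(2J(\theta))\le1$. It follows that $g\ge0$ and $\langle v,g\rangle=1$, so $v$ remains a positive probability vector.

The vector $-J(\theta)(p_j/v_j)_j$ is the gradient in $v$ of the expression in (1) at the optimal $\alpha$. It is therefore a subgradient of $v\mapsto J(v^{1/\mu})$. The subgradient inequality at $v^*$ reads
$$\langle v^*,g\rangle\ge2-J^*_\mu/J(\theta).$$
Call an iteration *bad* if $J(\theta)>(1+\epsilon)J^*_\mu$. In a bad iteration, $\langle v^*,g\rangle\ge1+\epsilon/2$.

Consider the potential $\Psi=\sum_j(v_j^*+2\eta)\ln v_j$. It is never positive, and initially it is at least $-\frac54\ln r$. Using $\ln(1+x)\ge x/(1+x)$,
$$(v_j^*+2\eta)\ln(1+\eta g_j)\ \ge\ \eta\,\frac{v_j^*g_j+2\eta g_j}{1+\eta g_j}\ \ge\ \eta\min\{v_j^*g_j,2\}.$$
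So a bad iteration increases $\Psi$ by at least
$$\eta\min\{\langle v^*,g\rangle,2\}-(1+2\eta r)\eta\ \ge\ \frac{\eta\epsilon}4=\frac{\epsilon^2}{32r}.$$
The iterations therefore cannot all be bad, and the best iterate satisfies $J(\theta)\le(1+\epsilon)J_\mu^*\le(1+\epsilon)J^*_\nu$.

By Hölder's inequality the output lies in $\Delta_\nu$. By (2), the rescaling costs a factor of at most $r^{D(1/\nu-1/\mu)}=r^\rho$. ∎

### Proof of Theorem 5.1

Let $p=2\nu/(\nu+D)<1$. Hölder's inequality gives
$$\min_{\theta\in\Delta_\nu}\sum_eu_e^2\theta_e^{-D}=\|u\|_p^2,\tag{7}$$
with the minimum attained at $\theta_e^\nu\propto|u_e|^p$. We create a gap for the right side and amplify it by tensoring, as is usual for such problems.

By the PCP theorem (Arora et al., 1998), there is a $\gamma>0$ for which it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates a $\gamma$ fraction of the $m$ clauses. Take a variable $u_{i,a}$ for each clause $i$ and each satisfying assignment $a$ of that clause. Let $U$ be the subspace defined by two conditions:

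- $\sum_au_{i,a}$ has the same value $\lambda(u)$ for all $i$;
- for each Boolean variable $x$, the sum $\sum_{a:a(x)=1}u_{i,a}$ is the same for all clauses $i$ that contain $x$.

A satisfying assignment gives a $0/1$ vector $u\in U$ with $\lambda(u)=1$ and $\|u\|_p^p=m$.

Now consider the second case, and let $u\in U$ have $\lambda(u)=1$. Each clause contributes at least $1$ to $\|u\|_p^p$, with equality only if $(u_{i,a})_a$ is a standard basis vector. By compactness, there is a constant $\delta_0>0$ such that a contribution of at most $1+\delta_0$ puts $(u_{i,a})_a$ within $\ell_1$-distance $1/3$ of a standard basis vector. The local assignments obtained in this way agree on shared variables, so at most $(1-\gamma)m$ clauses have such a small contribution. By homogeneity,
$$\|u\|_p^p\ge m'|\lambda(u)|^p\quad\text{for all }u\in U,\qquad\text{where }m'=(1+\gamma\delta_0)m.$$

For a constant $d$, write the conditions $u\in U^{\otimes d}$ and $\lambda^{\otimes d}(u)=1$ as a system $Au=b$ of polynomial size. In the satisfiable case it has a solution with $\|u\|_p^p=m^d$. In the other case every solution has $\|u\|_p^p\ge m'^d$. This follows by induction on $d$: the fibers of $u$ along its last index lie in $U$, and applying $\lambda$ to that index gives a solution for $d-1$.

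Apply Lemma 4.4 with one kernel per column and $\bar\ell_t(\cdot)=C(\cdot-b_t)^2$. By (7), $J^*_\nu\le c_Dm^{2d/p}$ in the satisfiable case. By Cramer's rule, we can choose $C$ of polynomial bit length so that any $u$ with loss at most $c_Dm'^{2d/p}$ satisfies $\|u-u'\|_p^p\le1$ for some exact solution $u'$. In the other case this gives $J^*_\nu\ge c_D(m'^d-1)^{2/p}$. The ratio of the two bounds exceeds any given constant when $d$ is large. ∎

### Proof of Theorem 5.2

Choose $D$ with $D/\nu-1>a$. Take the instance of Theorem 4.1 for $\Phi(z)=\sum_{i\le D}z^i/i!$, with objective $J$ and loss constant $C$. Multiply all inputs by a small $\zeta>0$, use the loss constant $C\zeta^{-2D}$, and let $J^G$ be the resulting objective for the Gaussian kernel.

The functions in the Gaussian space are $f=\zeta^{-D}\omega F$, where
$$\omega(x)=\exp\Big(-\frac12\sum_j\theta_j\|x^{(j)}\|^2\Big)$$
and $F$ lies in the space of $\exp(\sum_j\theta_j\kappa_j)$. Their norm is $\zeta^{-D}\|F\|$. So $\zeta^{2D}J^G(\theta)$ is the minimum over $F$ of $\frac12\|F\|^2$ plus the mean hinge loss, with constant $C$, of the predictions $\zeta^{-D}\omega(\zeta x)F(\zeta x)$. In this problem and in (6), we may restrict attention to squared norm at most $2C$.

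Below, the implied constants have polynomial bit length and do not depend on $\theta\in[0,1]^r$. The factor $\omega(\zeta x)$ is constant over the inputs of a row, and it equals $1+O(\zeta^2)$. By the Cauchy–Schwarz inequality, the terms of $F$ of degree above $D$ contribute $O(\zeta^{D+1})$ to $F(\zeta x)$.

The averaging in Lemma 4.4 now shows that the mean margin over row $t$ is $(Au)_t+O(\zeta)$, where $u_e$ is the coefficient of $m_e$ in $F$. Conversely, for $F=\sum_eu_em_e$, every margin in row $t$ is $(Au)_t+O(\zeta)$. The hinge loss is convex and Lipschitz, so
$$\zeta^{2D}J^G(\theta)=J(\theta)+O(\zeta).$$
A value of $\zeta$ of polynomial bit length makes the error at most $1$, which preserves the gap. ∎

### Proof of Theorem 5.3

The function $\psi$ is nonincreasing. Averaging over permutations shows that $i\psi(i)$ is nondecreasing. The $i$th largest coordinate of any $\theta\in\Theta_r$ is at most $\psi(i)$.

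*Upper bound.* Let $\mathcal V$ be the polytope of all $v\ge0$ whose $i$ largest coordinates sum to at most $\sum_{j\le i}\psi(j)^D$, for every $i$. It contains $\theta^D$ for all $\theta\in\Theta_r$. By Proposition 3.1, the ellipsoid method (Grötschel et al., 1988) minimizes $J(v^{1/D})$ over $\mathcal V$ within a factor of two. Here additive accuracy of polynomial bit length suffices, because the minimum is at least $r^{-D}J(\psi(r)\mathbf 1)$ by (2).

The $i$th largest coordinate of the solution $v$ is at most
$$\frac1i\sum_{j\le i}\psi(j)^D\ \le\ R_r(1+\ln r)\,\psi(i)^D.$$
Splitting the indices into dyadic blocks shows that the vector $(\psi(i))_{i\le r}$ lies in $(1+\log_2r)\Theta_r$. So $v^{1/D}$ lies in $\Theta_r$ after division by $(R_r(1+\ln r))^{1/D}(1+\log_2r)$. Inequality (2) gives the stated ratio.

*Lower bound.* Given a formula with $2^{L_0}$ clauses, take $r=2^{L_0^5}$ and let $(i,i')$ attain $R_r$. Since $R_r\le(i'/i)^{D-1}$, we have $i'/i\ge r^{\Omega(1)}$. Pad the formula to $2^L$ clauses, where $L$ is the largest value for which Theorem 4.2 gives $r_0\le i'/i$. For large $L_0$ we have $L\ge L_0$ and $r_0=(i'/i)\,r^{-o(1)}$.

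Repeat the construction in the proof of Theorem 4.1, with $i$ disjoint copies of the linear system and a sufficiently large $C$. Give each of the $ir_0\le r$ coordinates of $w$ its own kernel. Assign all other columns to the first kernel, and set unused kernels to zero.

If the formula is satisfiable, at most $is+1$ kernels are needed. They can all receive the weight $\psi(is+1)\ge\psi(i)/(s+1)$. The optimum is then at most $r^{o(1)}\,i\,\psi(i)^{-D}$.

If it is not, any $u$ with small loss has $ik$ coordinates of $w$ above $\tau/2$. At least half of the corresponding kernels have weight at most
$$\psi(ik/2)\le\frac{2i'}{ik}\,\psi(i')=r^{o(1)}\psi(i').$$
The optimum is then at least
$$r^{-o(1)}\,ik\tau^2\,\psi(i')^{-D}=r^{-o(1)}\,\frac{i^2}{i'}\,\psi(i')^{-D}.$$
The ratio of the two bounds is $R_r\,r^{-o(1)}$. ∎
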